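# Query Contraction for Sequential Model-Based Diagnosis: A Faster Algorithm and Nearly Matching Black-Box Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sequential diagnosis* locates the faults of a system by asking *queries* that discriminate between fault hypotheses (*diagnoses*). The method of Rodler, Schmid and Schekotihin ends by contracting a list of $n$ sentences to its preferred subset that still refutes $d$ given diagnoses. If the result has $k$ sentences, their procedure makes $O(dk\log(2n/k))$ checks with a reasoner.

This work shows how far that bound can be improved. We give a deterministic algorithm that returns the same query with
$$O\big(d\,r\log(2k/r)+k\log(2n/k)\big)$$
checks, where $r\le k$ is the average number of sentences of the result needed to refute one diagnosis. We also prove lower bounds for randomized black-box algorithms, which learn about the problem only by checking sets of the given sentences. In this model the new bound is optimal up to a constant factor if $k/r$ is bounded or exceeds a fixed power of $\log(dk)$. In the remaining range it is optimal up to a factor $O(\log\log(4dk))$. The lower bounds hold for propositional Horn logic.

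## 1. Introduction

**Model-based diagnosis** explains a malfunction by a set of components whose failure reconciles a system model with the observations (Reiter, 1987; de Kleer and Williams, 1987). Usually many such diagnoses exist. **Sequential diagnosis** therefore asks for further measurements until the right one is found.

**Query computation** should make little use of logical reasoning. Rodler, Schmid and Schekotihin (2017) divide it into three phases, of which the first two need no reasoner. The third, P3, expands a query by entailed sentences and then *contracts* it to a preferred minimal subset with the same discrimination properties. In their main experiment P3 takes more than seven eighths of the query computation time. They identify contraction as the main reason why this time grows with the number of diagnoses.

**Contraction** is performed by minQ (Rodler, 2015), a variant of QuickXplain (Junker, 2004). It tests $O(k\log(2n/k))$ candidate subsets, each against up to $d$ diagnoses. The first factor is optimal for tests of whole subsets, and the second is the price of confirming one subset. We show that their product is nevertheless unnecessary.

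**Contributions.**

1. We give a deterministic algorithm that finds the same query as minQ with $O(dr\log(2k/r)+k\log(2n/k))$ checks. It works for every monotonic logic and needs neither $k$ nor $r$ as input (Theorem 1). On some instances it makes $O(k\log k)$ checks where minQ makes at least $k^2$.
2. We prove that randomized black-box algorithms need $\Omega(dr+k\log(2n/k))$ checks, even to find an arbitrary minimal contraction (Theorem 2).
3. We prove that they need $\Omega(dr\log(2k/r))$ checks to find the preferred contraction, provided $k/r$ is at least polylogarithmic in $dk$ (Theorem 3).

The third result is the main technical one. A proposed solution can be verified with $d+k$ well-chosen checks, and it has only $O(k\log(2n/k))$ bits. Hence neither certificate size nor the number of possible outputs explains the bound.

**Organization.** Sec. 2 defines the problem and the black-box model. Sec. 3 presents the algorithm and Sec. 4 the lower bounds. Related work follows in Sec. 5, and Sec. 6 concludes. Appendix A contains the longer proofs and Appendix B the main symbols.

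## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms have base 2.

### 2.1 Diagnoses and Queries

We use the framework of Rodler et al. (2017). A *diagnosis problem instance* (DPI) $\langle\mathcal K,\mathcal B,P,N\rangle_R$ over a monotonic logic consists of possibly faulty axioms $\mathcal K$, background knowledge $\mathcal B$, positive and negative test cases $P$ and $N$, and requirements $R$ that include consistency. Let $U_P$ be the union of the positive test cases.

A set of sentences $X$ is *violating* if $X\cup\mathcal B\cup U_P$ violates a requirement or entails a negative test case. Supersets of violating sets are violating. A *diagnosis* is a set $\mathcal D\subseteq\mathcal K$ such that $\mathcal K\setminus\mathcal D$ is not violating. We say that $X$ *refutes* $\mathcal D$ if $(\mathcal K\setminus\mathcal D)\cup X$ is violating.

Let $\mathbf D$ be a set of minimal diagnoses. A set of sentences $Q$ divides $\mathbf D$ into three parts:

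- $\mathbf D^+$, the diagnoses $\mathcal D$ with $(\mathcal K\setminus\mathcal D)\cup\mathcal B\cup U_P\models Q$;
- $\mathbf D^-$, the diagnoses refuted by $Q$;
- $\mathbf D^0$, the rest.

If the first two parts are nonempty, $Q$ is a *query* with *q-partition* $\langle\mathbf D^+,\mathbf D^-,\mathbf D^0\rangle$.

### 2.2 The Query Contraction Problem

Phase P3 produces a query $Q'=[q_1,\dots,q_n]$ with $\mathbf D^0=\emptyset$, sorted from the most to the least preferred sentence. We identify $q_i$ with its *position* $i$. Let $\mathbf D^-=\{\mathcal D_1,\dots,\mathcal D_d\}$. For $X\subseteq[n]$ let $f_j(X)=1$ if $X$ refutes $\mathcal D_j$, and $f_j(X)=0$ otherwise. These *predicates* are monotone, with $f_j(\emptyset)=0$ and $f_j([n])=1$.

Call $X$ *sufficient* if $f_j(X)=1$ for all $j$. Whatever entails $Q'$ entails its subsets, so the sufficient sets are exactly the subsets with the q-partition of $Q'$.

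**Problem 1 (Preferred Contraction).**
**Given:** A DPI, $\mathbf D$, and a sorted query $Q'$ with its q-partition, where $\mathbf D^0=\emptyset$.
**Find:** The sufficient set $Q^*$ that minimizes $\sum_{i\in Q^*}2^i$.

This is the antilexicographically preferred query of Rodler et al. (2017, Sec. 3.2.5). It is $\subseteq$-minimal. If $Q'$ is sorted by cost, it minimizes the maximal sentence cost among the sufficient sets.

**Definition 1.** Let $k=|Q^*|$. For each $j$ fix a smallest $W_j\subseteq Q^*$ with $f_j(W_j)=1$. The *average refutation size* is $\bar r=\frac1d\sum_j|W_j|$.

**Example 1.** Let $n=8$, $f_1=q_2\vee q_7$, $f_2=q_6$ and $f_3=(q_1\wedge q_6)\vee q_4$. Then $Q^*=\{1,2,6\}$, $W_1=\{2\}$, $W_2=\{6\}$ and $W_3=\{1,6\}$.

### 2.3 The Black-Box Model

A *check* asks whether $\mathcal K'\cup X$ is violating, for some $\mathcal K'\subseteq\mathcal K$ and $X\subseteq Q'$. A *black-box algorithm* knows $\mathcal K$, $\mathbf D$, $Q'$ and the q-partition, with sentences given as opaque names. It obtains all other information through checks. It may choose any $\mathcal K'$, and its computation time is unrestricted.

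In Reiter's setting, where $N=\emptyset$ and only consistency is required, a check is one reasoner call. In general it consists of at most $|N|+|R|$ tests.

**Proposition 1.** Let $f_1,\dots,f_d$ be given by monotone circuits, with $f_j(\emptyset)=0$ and $f_j([n])=1$. They are the predicates of a propositional Horn DPI of polynomial size in Reiter's setting. The data known to a black-box algorithm depend only on $n$ and $d$. Every check either has a fixed answer or evaluates one $f_j$.

*Proof.* Take atoms $q_1,\dots,q_n$, a set of atoms $\mathcal K=\{a_0,\dots,a_d\}$, and $P=N=\emptyset$. Let $\mathcal B$ contain

- $\neg a_i\vee\neg a_j$ for $i\ne j$, and $a_0\to q_i$ for all $i$;
- for $j\ge1$, definite clauses that evaluate $f_j$ to an output atom $o_j$, and $\neg a_j\vee\neg o_j$.

The minimal diagnoses are $\mathcal D_j=\mathcal K\setminus\{a_j\}$, and $Q'$ has the q-partition $\langle\{\mathcal D_0\},\{\mathcal D_1,\dots,\mathcal D_d\},\emptyset\rangle$. The set $\mathcal K'\cup X$ is violating if $|\mathcal K'|\ge2$, and is not if $\mathcal K'\subseteq\{a_0\}$. For $\mathcal K'=\{a_j\}$ with $j\ge1$, the answer is $f_j(X)$. ∎

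**Remark 1.** Such inputs do arise in P3. The q-partition above is canonical, with canonical query $\{a_0\}$. Expanding this query by the entailed $q$-atoms gives $Q'\cup\{a_0\}$. Listing $a_0$ last does not change the preferred contraction.

## 3. Efficient Query Contraction

### 3.1 Intuition and Overview

We first record what minQ pays for testing every diagnosis each time.

**Proposition 2.** Let $n\ge2k$ be powers of two and $d\ge k$. There is an instance with $\bar r=1$ on which minQ, splitting lists in half, makes at least $dk\log(n/k)$ checks.

*Proof.* Divide $[n]$ into $k$ equal intervals. Let each $f_j$ require just the first position of one interval, and use every interval. Within each interval minQ discards a second half $\log(n/k)$ times. Each time it confirms that a set is sufficient, which takes $d$ checks. ∎

Our algorithm differs in two ways. It passes to a recursive call only the diagnoses that need a sentence from the current sublist. It also lets these diagnoses determine where the sublist is split. With $s$ diagnoses, a split costs $O(s)$ checks. It either separates a constant fraction of them or narrows the search by a factor $2^{\Omega(s)}$.

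### 3.2 Active Predicates and Splitting

For an interval $I$ of positions, let $I^<$ be the set of all positions before $I$. Let $F_I$ be the set of positions of $Q^*$ after $I$.

**Definition 2.** Predicate $j$ is *active* on $I$ if $f_j(F_I\cup I^<)=0$. Let $A(I)$ be the set of active predicates and $s(I)=|A(I)|$.

**Proposition 3.**

(a) If $j\in A(I)$, then $W_j\cap I\ne\emptyset$.

(b) $A(I)=\emptyset$ iff $Q^*\cap I=\emptyset$.

(c) If $J\subseteq I$, then $A(J)\subseteq A(I)$.

*Proof.* We have $Q^*\setminus I\subseteq F_I\cup I^<$. This gives (a) and the "if" part of (b). If $A(I)=\emptyset$, then $F_I\cup I^<$ is sufficient, and it would be preferred to $Q^*$ if $Q^*$ met $I$. Finally, (c) follows from $F_I\cup I^<\subseteq F_J\cup J^<$. ∎

The *threshold* $\theta_j$ of $j\in A(I)$ is the least $\theta$ with $f_j(F_I\cup[\theta])=1$. It lies in $I$. Once $F_I$ is known, one check decides whether $\theta_j\le z$. We write $\|I\|=|I|-1$.

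**Proposition 4.** Let $|I|\ge2$ and $s=s(I)\ge1$. Given $F_I$ and $A(I)$, at most $3s$ checks suffice to split $I$ into consecutive proper subintervals $I_{\rm low},I_{\rm mid},I_{\rm high}$, possibly empty, such that

1. at least $s/8$ thresholds lie in $I_{\rm low}\cup I_{\rm mid}$;
2. at least $s/8$ thresholds lie in $I_{\rm mid}\cup I_{\rm high}$;
3. $\|I_{\rm mid}\|\le2^{-\lceil s/4\rceil}\|I\|$.

*Proof.* Maintain a stack of nested intervals, each stored with a predicate whose threshold it contains. Process the active predicates $j$ in turn. Let $J$ be the top interval, or $I$ if the stack is empty. Two checks decide whether $\theta_j\in J$.

- If so, halve $J$, find the half containing $\theta_j$ with one check, and push it together with $j$. If $|J|=1$, push $J$ again with $j$.
- If not, pop $J$ and its predicate $j'$. One end of $J$ gives a number $z$ such that one of $\theta_j,\theta_{j'}$ is at most $z$ and the other exceeds $z$. Record this *cut* $z$.

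At the end, the stack height $h$ and the number $c$ of cuts satisfy $h+2c=s$.

If $c\ge s/4$, split $I$ at a median cut and leave $I_{\rm mid}$ empty. Each side contains at least $c/2\ge s/8$ thresholds.

Otherwise $h>s/2$. Let $I_{\rm mid}$ be the $\lceil h/2\rceil$-th interval from the bottom, and let $I_{\rm low}$ and $I_{\rm high}$ be the parts of $I$ before and after it. Then $I_{\rm mid}$ contains at least $h/2>s/4$ thresholds. Every level of the stack at least halves $\|\cdot\|$, which gives property 3. ∎

### 3.3 The Suggested Algorithm

**Algorithm 1.** Return `Contract([n], ∅, [d])`.

```
Contract(I, F, A):
  A' ← { j ∈ A : f_j(F ∪ I^<) = 0 }
  if A' = ∅ then return F
  if |I| = 1 then return F ∪ I
  split I as in Proposition 4
  for each nonempty J in the order I_high, I_mid, I_low:
      F ← Contract(J, F, A')
  return F
```

Suppose that a call receives $F=F_I$ and $A\supseteq A(I)$. Then $A'=A(I)$. By Proposition 3 and induction on $|I|$, its recursive calls receive arguments of the same kind, and it returns $F_I\cup(Q^*\cap I)$. The algorithm therefore returns $Q^*$.

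**Theorem 1.** Algorithm 1 solves Problem 1 with
$$O\big(d\,\bar r\log(2k/\bar r)+k\log(2n/k)\big)$$
checks.

In particular, it always makes $O(dk+k\log(2n/k))$ checks. On the instance of Proposition 2 with $d=k=n/2$ it makes $O(k\log k)$ checks, while minQ makes at least $k^2$.

## 4. Limits of Query Contraction

### 4.1 The Lower Bounds

Let $n\ge2$ and $1\le r\le k\le\min(n,dr)$. The class $\mathcal I(n,d,k,r)$ consists of the instances with at most $n$ sentences, at most $d$ predicates and $|Q^*|\le k$, in which *every* minimal set satisfying a predicate has at most $r$ elements. The condition $k\le dr$ loses nothing, since minimality gives $Q^*=\bigcup_jW_j$.

A randomized algorithm must succeed with probability at least $2/3$ on each instance, and we count its checks in the worst case. The bounds extend to the expected cost of error-free algorithms by stopping these at three times that cost.

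**Theorem 2.** A randomized black-box algorithm that finds some $\subseteq$-minimal sufficient set on $\mathcal I(n,d,k,r)$ needs $\Omega(dr+k\log(2n/k))$ checks.

**Theorem 3.** There is a constant $c_0$ such that, if $k/r\ge(\log dk)^{c_0}$, a randomized black-box algorithm that solves Problem 1 on $\mathcal I(n,d,k,r)$ needs $\Omega(dr\log(2k/r))$ checks.

By Proposition 1, both theorems hold for Horn DPIs in Reiter's setting.

**Corollary 1.** If $k/r=O(1)$ or $k/r\ge(\log dk)^{c_0}$, the deterministic and the randomized black-box complexity of Problem 1 on $\mathcal I(n,d,k,r)$ are both
$$\Theta\big(dr\log(2k/r)+k\log(2n/k)\big).$$
For the other parameter values, this expression exceeds them by a factor of at most $O(\log\log(4dk))$.

*Proof.* The bound of Theorem 1 is increasing in each parameter up to a constant factor. Combine it with Theorems 2 and 3. Where Theorem 3 does not apply, $\log(2k/r)=O(\log\log(4dk))$. ∎

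### 4.2 Intuition and Tools for Theorem 3

The preferred contraction can simulate a circuit. We let this circuit perform a long sequence of look-ups in a hidden table. The entries of the table are scattered over the predicates, $r$ to each.

An algorithm then has two options. It can wait until it knows an address and search the predicates for it, which takes many checks per look-up. Or it can locate entries in advance, which takes about $\log(k/r)$ checks per entry. We arrange the circuit so that advance knowledge of a small constant fraction of the table does not help.

A *clause* is a nonempty set of positions, and $X$ satisfies it if $X$ meets it. Its *head* is its smallest position.

**Proposition 5.** Suppose that every predicate is a conjunction of clauses. Then $e\in Q^*$ iff some clause has head $e$ and no other position in $Q^*$.

*Proof.* By Proposition 3(b), $e\in Q^*$ iff some clause misses $F_{\{e\}}\cup[e-1]$. Such a clause contains $e$, because $Q^*$ meets it. ∎

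If we read membership in $Q^*$ as the value 1, a position that heads exactly one clause computes the NOR of the other positions of that clause.

We use two published results.

**Fact 1 (Erdős, Graham and Szemerédi, 1975).** There is $\alpha>0$ such that, for all large $S$, some acyclic digraph with $S$ vertices and in-degree $O(\log S)$ retains a directed path with at least $\alpha S$ vertices after any set of at most $\alpha S$ vertices is deleted.

**Fact 2 (strong extractors; Guruswami, Umans and Vadhan, 2009).** For all large $L$ and $a\ge2L$ there are a power of two $H=a^{O(1)}$ and a polynomial-time function $\mathrm{Ext}:\{0,1\}^a\times[H]\to\{0,1\}^L$ with the following property. If $x$ has min-entropy at least $2L$ and $b\in[H]$ is uniform and independent of $x$, then $(b,\mathrm{Ext}(x,b))$ is within total variation distance $1/16$ of uniform.

The property survives truncating the output to $\ell\le L$ bits and adding unused seed bits. It implies:

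> $(*)$ If $V\subseteq[H]\times\{0,1\}^\ell$ has density at most $1/16$, then fewer than $2^{2L}$ strings $x$ satisfy $(b,\mathrm{Ext}(x,b))\in V$ for more than $H/8$ values of $b$.

Otherwise the uniform distribution on those strings would contradict Fact 2.

## 5. Related Work

The contraction step comes from Rodler (2015) and Rodler et al. (2017), and Rodler (2023) gives a journal treatment of the query computation method. To our knowledge, the product bound of minQ was the best available for it. Rodler and Eichholzer (2019) avoid contraction by asking single axioms, which is a different query space.

For one monotone predicate, QuickXplain (Junker, 2004) and Progression (Marques-Silva, Janota and Belov, 2013) use $O(k\log(2n/k))$ tests. Janota and Marques-Silva (2016) study the query complexity of such minimization problems with NP oracles. Our problem concerns a conjunction of predicates that are checked separately. Its special case $k=1$ amounts to finding the maximum of $d$ hidden numbers. For that task Gao et al. (1993) proved that $\Theta(d+\log n)$ unary predicate evaluations are necessary and sufficient.

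Dropping test cases that are already settled is a known device in diagnosis computation (Felfernig et al., 2004; Le et al., 2021). We add the analysis by refutation size and the splitting rule. The pairing in Proposition 4 resembles the majority vote of Boyer and Moore (1991). The resulting logarithmic term resembles bounds for multiple selection (Dobkin and Munro, 1981).

The circuit simulation in Proposition 5 follows the P-completeness of lexicographically first maximal solutions (Cook, 1985). Mahmoody, Moran and Vadhan (2013) forced sequential work by labelling graphs like those of Fact 1 with a random oracle. The view of extractors as samplers in $(*)$ is due to Zuckerman (1997). In our setting one check can give partial information on the whole table, and Lemmas 1–3 below deal with this.

## 6. Conclusions

Preferred contraction does not require checking every diagnosis for every candidate subset. Algorithm 1 replaces the product bound of minQ by a sum. In the black-box model this sum is optimal when $k/r$ is bounded or at least polylogarithmic in $dk$.

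Three questions remain open:

1. Can the factor $O(\log\log(4dk))$ in the remaining range be closed?
2. Is the factor $\log(2k/r)$ needed when any minimal contraction is acceptable?
3. What is the best dependence on $|N|+|R|$ when the tests inside a check are counted separately?

The lower bounds do not cover methods that inspect the sentences or build new ones, such as a disjunction over several diagnoses. All results are asymptotic, and we have not measured running times.

## Appendix A: Proofs

### Proof of Theorem 1

Call an invocation on $I$ *inner* if it splits $I$. Splitting costs at most $3s(I)$ checks, and the first lines of the recursive calls cost at most $3s(I)$ more. So there are at most $d+6\sum_{I\text{ inner}}s(I)$ checks.

Put $M=d\bar r\ge d$ and $\beta=n/k$. For $e\in Q^*$ let $m_e=|\{j:e\in W_j\}|$, so that $\sum_em_e=M$. For fixed $\gamma\in(0,1)$,
$$\sum_{e\in Q^*}\sum_{h\ge0}\min(m_e,\gamma^hd)\le\sum_{h\ge0}\min(M,\gamma^hdk)=O\big(M\log(2k/\bar r)\big).\tag{1}$$

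Consider an inner call on $I$. Every predicate $j$ with threshold in $I_{\rm mid}\cup I_{\rm high}$ is active on that interval. By Proposition 3(a), $W_j$ has a position $e$ there, and we charge one unit to one such $e$. The call hands out between $s(I)/8$ and $s(I)$ units, and gives at most $\min(m_e,s(I))$ to any one $e$. It suffices to bound the total charge.

For fixed $e$, the inner calls containing $e$ form a chain along which $s$ does not increase. There are three kinds of charge to $e$.

*Kind 1: $e\in I_{\rm high}$.* A predicate is active on $I_{\rm high}$ only if its threshold lies there, so $s(I_{\rm high})\le\frac78s(I)$. These charges are bounded by (1) with $\gamma=7/8$.

*Kind 2: $e\in I_{\rm mid}$ and $\|I\|\le\beta$.* If $I'$ is the next call of this kind in the chain, then $1\le\|I'\|\le2^{-s(I)/4}\|I\|$. Hence the values $s(I)$ of all such calls except the last sum to at most $4\log\beta$. The last one charges $e$ at most $m_e$. The total over all $e$ is at most $4k\log\beta+M$.

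*Kind 3: $e\in I_{\rm mid}$ and $\|I\|>\beta$.* Group these calls by the integer $h$ with $d/2^{h+1}<s(I)\le d/2^h$. The charges from the last two calls of each group are bounded by twice (1) with $\gamma=1/2$. Any other call $I$ is followed by calls $I',I''$ of its group, so
$$\|I_{\rm mid}\|\ge\|I'\|\ge2^{s(I')/4}\|I''\|\ge2^{s(I)/8}\beta .$$
Such a call hands out at most $s(I)\le8\log(\|I_{\rm mid}\|/\beta)$ units to all positions together.

The middle parts of different calls are disjoint or nested, and nested ones differ in $\|\cdot\|$ by a factor of at least 2. Thus at most $k/2^i$ calls have $2^i\beta\le\|I_{\rm mid}\|<2^{i+1}\beta$. The remaining charges therefore sum to at most $8k\sum_{i\ge0}(i+1)2^{-i}=32k$.

Adding the three kinds proves the theorem. ∎

### Proof of Theorem 2

By Proposition 1 and averaging, it suffices to consider deterministic algorithms that make $T$ predicate evaluations on a random instance.

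*The term $k\log(2n/k)$.* Choose a nonempty $E\subseteq[n]$ with $|E|\le k$ uniformly. Split it into at most $d$ parts of size at most $r$. Let each of $d$ predicates be the conjunction of one part, using every part. Then $E$ is the only minimal sufficient set. There are $C\ge\max\{2,\,2^k-1,\,(n/k)^k\}$ choices of $E$, and the success probability is at most $2^T/C$. Hence $T=\Omega(k\log(2n/k))$.

*The term $dr$.* Use $b=\min(r,n-1)+1\ge\max(2,r)$ positions. Assign each position $e$ an independent uniform *owner* in $[d]$, and choose $e^*\in[b]$ uniformly. Let $f_j(X)=1$ iff $|X|\ge b-1$ and $X$ contains every position other than $e^*$ that is owned by $j$. The instance lies in the class, and its only minimal sufficient set is $[b]\setminus\{e^*\}$.

Only the values $f_j([b]\setminus\{e\})$ are informative. Consider the reference run in which such a value is 0 iff $j$ owns $e$, with no exception for $e^*$. Let $G$ be the number of owners found in this run. Unless the owner of $e^*$ is among them, the real run is identical. The reference output is correct for at most one $e^*$. So the success probability is at most $(\mathbb EG+1)/b$.

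The owner of a given position is found within the first $d/20$ attempts on it with probability at most $1/20$. Thus $\mathbb EG\le b/20+20T/d$. For $T\le db/200$, the success probability is at most $\frac12+\frac1{20}+\frac1{10}<\frac23$. ∎

### Proof of Theorem 3

By Theorem 2 we may assume that $k/r$ exceeds a large constant. Put
$$L=\lceil\log dk\rceil,\qquad g=\lfloor(k/r)^{1/4}\rfloor,\qquad S=rg^2 .$$
Then $d\ge k/r\ge g^4$. Let $\Lambda$ be a power of two with $640L\le\Lambda<1280L$.

**The circuit.** Take the graph of Fact 1 and call its vertices *stages*. Divide a topological order into $r$ consecutive *segments* of $g^2$ stages.

Each stage $v$ computes a *label* $y_v\in\{0,1\}^\Lambda$. Its input $x_v$ is the concatenation of the labels of its in-neighbours, padded to a common length $a$ with $2L\le a=O(L^2)$. Take $\mathrm{Ext}$ and $H$ from Fact 2, with $H\ge\Lambda$ and with the output truncated to $\ell$ bits. The value of $\ell$ is fixed below.

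A stage has $H$ *slots*, divided into $\Lambda$ equal *blocks*. Its *points* are the triples $(v,b,z)$ with $b\in[H]$ and $z\in\{0,1\}^\ell$. Some points will be *occupied*. Slot $b$ *addresses* the point $(v,b,\mathrm{Ext}(x_v,b))$, and its *bit* is 1 iff that point is occupied. Bit $i$ of $y_v$ is the parity of the slot bits in block $i$.

Compute all labels, address bits and negated address bits by NOR gates. A stage has at most $L^{c_1}$ gates and slots together, for an absolute integer $c_1$. With $c_0=4c_1+1$ we may assume $g\ge128L^{c_1}$.

A segment has $m=g^2H\le g^3/128$ slots. Let $\ell$ be largest such that $d_0:=m2^\ell/4\le d/2$. Then $2\le\ell\le L$ and $d_0>d/4$, and a segment has $4d_0$ points. With $\eta=g/d_0\le4/g^3$ we have
$$\Lambda\eta\le m\eta\le1/32.\tag{2}$$

**The instance.** Give every gate and slot a position, decreasing in the order of evaluation. There are at most $SL^{c_1}\le k$ positions.

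Each gate yields the clause consisting of itself and its inputs. Pack these clauses, at most $r$ at a time, into at most $g^2L^{c_1}\le d/2$ predicates. These predicates are fixed and known to the algorithm.

The clause of a point $(v,b,z)$ consists of the position of slot $(v,b)$ and $\ell$ further positions. For each $i$ it contains the $i$-th address bit of that slot if $z_i=0$, and the negation of that bit if $z_i=1$. These further positions all have value 0 exactly when the slot addresses the point.

Let $Z$ be a random $d_0\times r$ matrix with independent entries, where $Z_{j\rho}$ is a uniform point of segment $\rho$. Row $j$ defines a predicate, the conjunction of the clauses of its $r$ entries. A point is occupied if it is an entry of $Z$.

The instance lies in $\mathcal I(n,d,k,r)$. By Proposition 5, $Q^*$ consists of the gates and slots with value 1. In particular, $Q^*$ determines all labels.

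Fix a deterministic algorithm that makes exactly $T=\lfloor\varepsilon rd_0\log g\rfloor\le dk$ checks, where $\varepsilon>0$ is a small constant. We even allow a check to be any Boolean function of one row. It suffices to show that the algorithm succeeds with probability less than $2/3$.

**What the algorithm knows.** The matrices consistent with the first $t$ answers form a product $\prod_jC_j^t$ of sets of rows. For a point $p$ of segment $\rho$, let $\mathcal F_t$ be generated by these answers and the first $\rho-1$ columns of $Z$. Put
$$Y_j^t(p)=4d_0\Pr[Z_{j\rho}=p\mid\mathcal F_t].$$
Given $\mathcal F_t$, the rows are independent, and $Y_j^t(p)$ depends only on $C_j^t$ and the first $\rho-1$ entries of row $j$.

Call row $j$ *light* for $p$ at time $t$ if $Y_j^{t'}(p)\le g$ for all $t'\le t$. Define
$$\lambda_t(p)=\frac1{d_0}\sum_{j\text{ light for }p\text{ at }t}Y_j^t(p).$$
Then $\lambda_0(p)=1$, and each row contributes between 0 and $\eta$. Consequently:

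- **(L1)** One check changes $\lambda_t(p)$ by at most $\eta$.
- **(L2)** Replacing one row, while preserving the first $t$ answers, changes $\lambda_t(p)$ by at most $\eta$.

An entry $(j,\rho)$ is *exposed* if row $j$ is not light for $Z_{j\rho}$ at time $T$.

**Lemma 1.** The expected number of exposed entries is at most $(T+rd_0)/\log g$.

*Proof.* Fix $(j,\rho)$. Let $U_t=Y_j^t(Z_{j\rho})>0$, and let $\mathcal G_t$ be generated by $\mathcal F_t$ and $Z_{j\rho}$. If the next answer is $o$, Bayes' rule gives
$$U_t/U_{t+1}=\Pr[o\mid\mathcal F_t]\,/\Pr[o\mid\mathcal G_t].$$
Hence $1/U_t$ is a supermartingale for $(\mathcal G_t)$ that starts at 1. By Jensen's inequality, $\log U_t$ is a submartingale.

Let $\tau$ be the first time with $U_t>g$, or $T$ if there is none. Since $\log x\ge-1/x$ for $x>0$,
$$\mathbb E\log U_T\ge\mathbb E\log U_\tau\ge\Pr[(j,\rho)\text{ exposed}]\log g-1 .$$
By the chain rule, the product of the $U_T$ over all entries is the reciprocal of the probability of the observed answers. The expectation of its logarithm is the entropy of the answers, which is at most $T$. Summing over the entries gives the claim. ∎

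A point $p$ is *touched* if $\lambda_t(p)<7/8$ for some $t\le T$. A stage is *spoiled* if more than $1/16$ of its points are touched.

**Lemma 2.** For small $\varepsilon$ and large $g$, with probability at least $9/10$ at most $\alpha S$ stages are spoiled.

*Proof.* Fix a point $p$ of segment $\rho$. Let $h(p)$ be the expected number of exposed entries equal to $p$. Let $\tau$ be the first time with $\lambda_t(p)<7/8$, or $T$ if there is none. This is a stopping time for $(\mathcal F_t)$, so
$$\mathbb E\lambda_\tau(p)=4\sum_j\Pr[Z_{j\rho}=p,\ j\text{ light for }p\text{ at }\tau]\ge1-4h(p).$$
For $j\ne j'$, conditional independence gives
$$\mathbb E[Y_j^\tau(p)Y_{j'}^\tau(p)]=(4d_0)^2\Pr[Z_{j\rho}=Z_{j'\rho}=p]=1.$$
The diagonal terms of $\lambda_\tau(p)^2$ sum to at most $\eta\lambda_\tau(p)$, whose expectation is at most $\eta$. Thus $\mathbb E\lambda_\tau(p)^2\le1+\eta$, and
$$\Pr[p\text{ touched}]\le64\,\mathbb E(\lambda_\tau(p)-1)^2\le64(\eta+8h(p)).$$
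Average over the $4rd_0$ points and apply Lemma 1. The expected fraction of touched points is at most $64\eta+128\varepsilon+128/\log g$, which we can make at most $\alpha/160$. The expected fraction of spoiled stages is then at most $\alpha/10$. Markov's inequality completes the proof. ∎

**Labels that remain unpredictable.** Call $Z$ *typical* if, for every stage, at most $H/2$ entries of $Z$ are addressed points of that stage.

To bound the probability of this event, replace the component $z$ of every entry $(v,b,z)$ by $z\oplus\mathrm{Ext}(x_v,b)$. This map is a bijection on matrices, since it can be inverted stage by stage. The number of entries in question is therefore binomial with mean $H/4$. By Chernoff's bound, $Z$ is atypical with probability at most $Se^{-H/12}\le1/10$.

A stage is *open* at time $t$ if at least $7H/8$ of its addressed points have $\lambda_t\ge1/2$. Two matrices are *$t$-neighbours* if they give the same first $t$ answers and differ in at most $\Lambda$ rows.

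**Lemma 3.** Fix $t$ and a stage $v$. Let $\mathcal E$ be a set of typical matrices for which $v$ is open at time $t$. Suppose that, for every matrix $Z'$, the label $y_v$ takes at most $\Gamma$ values on the $t$-neighbours of $Z'$ in $\mathcal E$. Then $\Pr[\mathcal E]\le\Gamma\,2^{-\Lambda/64}$.

*Proof.* Let $v$ lie in segment $\rho$, and let $Z\in\mathcal E$. Call a slot of $v$ *free* if its bit is 0 and its addressed point has $\lambda_t\ge1/2$. At least $3H/8$ slots are free. If $\varphi_i$ is the fraction of free slots in block $i$, then $\sum_i\varphi_i\ge3\Lambda/8$.

A *switching* of $Z$ is made as follows.

1. Choose a set $J$ of blocks and one free slot in each. Let $p_i$, for $i\in J$, be their addressed points.
2. Choose distinct rows $j_i$ whose $\rho$-th entries are not addressed points.
3. Replace row $j_i$ by a row of $C_{j_i}^t$ that has the same first $\rho-1$ entries and has $\rho$-th entry $p_i$.

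Let $\nu_i$ be the number of rows of $C_{j_i}^t$ with those first $\rho-1$ entries. Give the switching the weight $\prod_{i\in J}\Lambda/(H\nu_i)$. We count the total weight in two ways.

*Switchings leaving $Z$.* For fixed $p_i$ and $j_i$, the sum of $1/\nu_i$ over the possible replacements is $Y_{j_i}^t(p_i)/(4d_0)$. By typicality, step 2 excludes at most $m/2+\Lambda$ rows. By (2), the sum over the remaining light rows is at least
$$\tfrac14\big(\tfrac12-(m/2+\Lambda)\eta\big)\ge\tfrac1{16}.$$
The total weight leaving $Z$ is therefore at least
$$\prod_i(1+\varphi_i/16)\ge2^{\sum_i\varphi_i/16}\ge2^{\Lambda/64}.$$

*Switchings reaching a matrix $Z'$.* The result $Z'$ of a switching is a $t$-neighbour of $Z$. Earlier segments are unchanged. In segment $\rho$, only unaddressed entries are removed, and the new entries belong to $v$. Hence the stages before $v$ keep their bits, and $v$ keeps its addressed points. Exactly the chosen slots of $v$ change their bits, and each $p_i$ occurs in exactly one row of $Z'$.

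It follows that $y_v(Z)\oplus y_v(Z')$ is the indicator vector of $J$. Given $Z'$, there are thus at most $\Gamma$ choices of $J$. For each of them there are at most $(H/\Lambda)^{|J|}$ choices of slots. These determine the rows $j_i$, and row $j_i$ has at most $\nu_i$ possible former values. The total weight reaching $Z'$ is therefore at most $\Gamma$.

All matrices are equally likely, so comparing the two counts proves the lemma. ∎

**Two applications.** For an edge $(v,v')$ and a time $t$, let $\mathcal E(v,v',t)$ be the event that all of the following hold:

- $Z$ is typical and $v$ is open at time $t$;
- $v'$ is not spoiled;
- more than $H/8$ addressed points of $v'$ have $\lambda_t<3/4$.

Given $Z'$, let $V$ be the set of points of $v'$ that have $\lambda_t<13/16$ under $Z'$. Suppose that $Z\in\mathcal E(v,v',t)$ is a $t$-neighbour of $Z'$. By (L2) and (2), all points of $V$ are touched under $Z$, so $V$ has density at most $1/16$. For the same reason, more than $H/8$ of the points that $v'$ addresses under $Z$ lie in $V$.

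By $(*)$, the input $x_{v'}(Z)$ is one of fewer than $2^{2L}$ strings determined by $Z'$. It contains $y_v(Z)$ at a fixed place. Lemma 3 gives
$$\Pr[\mathcal E(v,v',t)]\le2^{2L-\Lambda/64}\le2^{-8L}.$$

Next, let $\mathcal E(v)$ be the event that $Z$ is typical, $v$ is open at time $T$, and the output is correct. All $T$-neighbours of a matrix produce the same output, and a correct output determines $y_v$. Lemma 3 with $\Gamma=1$ gives $\Pr[\mathcal E(v)]\le2^{-10L}$.

There are at most $S^2(T+1)+S\le2^{3L+2}$ events of these two types. Their union has probability at most $1/10$.

**Conclusion.** With probability at least $7/10$, the matrix is typical, at most $\alpha S$ stages are spoiled, and none of the above events occurs. We show that the output is then wrong.

By Fact 1 there is a path $v_0,v_1,\dots$ of at least $\alpha S$ unspoiled stages. Put $\delta=\lfloor1/(4\eta)\rfloor\ge d_0/(8g)$ and $t_i=\min(i\delta,T)$. We claim that $v_i$ is open at time $t_i$.

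For $i=0$ this holds because $\lambda_0=1$. Suppose that it holds for $i$. Since $\mathcal E(v_i,v_{i+1},t_i)$ does not occur, at least $7H/8$ addressed points of $v_{i+1}$ have $\lambda_{t_i}\ge3/4$. By (L1) they have $\lambda_{t_{i+1}}\ge1/2$. This proves the claim.

For large $g$,
$$(\alpha S-1)\,\delta\ge\alpha rd_0g/16\ge T,$$
so some stage $v$ of the path is open at time $T$. Since $\mathcal E(v)$ does not occur, the output is wrong.

Thus every deterministic algorithm with $T$ checks succeeds with probability at most $3/10$ on this distribution. A randomized algorithm therefore needs more than $T=\Omega(dr\log(2k/r))$ checks. ∎

## Appendix B: Symbols and Meanings

| Symbol | Meaning |
|---|---|
| $Q'$, $n$ | expanded query and its size |
| $Q^*$, $k$ | preferred contraction and its size |
| $d$ | number of diagnoses to be refuted |
| $f_j(X)$ | 1 iff $X$ refutes $\mathcal D_j$ |
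| $W_j$ | a smallest subset of $Q^*$ that refutes $\mathcal D_j$ |
| $\bar r$ | average size of the $W_j$ |
| $A(I)$, $s(I)$ | predicates active on $I$, and their number |
| $\mathcal I(n,d,k,r)$ | instances within the bounds $n,d,k$ whose minimal refuting sets have size at most $r$ |
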